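# Third-order criticality of regular limit points in a primal-dual trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual trust-region algorithm of Conn, Gould, Orban and Toint is supplemented by a deterministic search that uses no derivatives beyond the second. Consider a limit point near which the data are $C^4$, and suppose that the active constraint gradients are independent there or that all constraints are affine. We prove that the objective can fall below its value at this point by at most a multiple of the fourth power of a natural distance. The weak second-order conditions only give the third power. Strict complementarity is not required. Under uniform bounds on the data and uniform linear independence, a version with capped inner iterations attains the inequality to within $\epsilon$ with work polynomial in the dimensions and $1/\epsilon$. Unless P = NP, no polynomial method can raise the exponent four, or replace linear independence by the Mangasarian–Fromovitz condition.

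## 1. Introduction

This paper is concerned with the quality of the points to which interior methods converge on the non-convex problem

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad c(x)\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$, $p\geq1$. We suppose that

**AS.1** a point $x_0$ with $Ax_0=b$ and $c(x_0)>0$ is known.

Conn, Gould, Orban and Toint (2000) solve (1) by applying a primal-dual trust-region method to a sequence of logarithmic barrier functions. Their main result, Theorem 6, states that the first-order and *weak* second-order necessary conditions hold asymptotically. The strong second-order conditions may fail at limits of barrier minimizers (Gould and Toint, 1999), and are NP-hard to check (Murty and Kabadi, 1987). We ask how far one can go beyond the weak conditions at polynomial cost.

The answer is best expressed in terms of the distance

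$$D(x,y)=\Big(\|y-x\|^2+\big\|\sqrt{c(y)}-\sqrt{c(x)}\big\|^2\Big)^{1/2}$$

between feasible points, the square roots being taken componentwise. Consider the property

$$f(y)\ge f(x_*)-K\,D(x_*,y)^{q}\qquad\text{for some $K$ and all feasible $y$ near } x_* . \tag{2}$$

A local minimizer has it for every $q$. For smooth data and linearly independent active gradients (LICQ), the case $q=3$ is second-order criticality in the formulation with squared slack variables. This is equivalent to the first-order and weak second-order conditions (see Ding and Wright, 2023). We add a search, called a *probe*, to the outer iteration of Conn et al., and prove the following.

* Property (2) holds with $q=4$ at every limit point near which the data are $C^4$, provided that LICQ holds there or $c$ is affine (Theorem 3). This yields a third-order condition, and a part of the strong second-order condition that the weak one misses (Corollary 1). Both can fail at limits of strict local minimizers of the barrier function (Sect. 5.1).
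* The constant $K$ is polynomial in the dimension, the derivative bounds and the conditioning of the constraints. It does not depend on the smallest positive multiplier or Hessian eigenvalue. Under uniform bounds and uniform LICQ, and with capped inner iterations, the inequality is reached to within $\epsilon$ with polynomial work (Theorem 4).
* Unless P = NP, a polynomial method cannot raise the exponent on either part of $D$, and cannot replace LICQ by the Mangasarian–Fromovitz condition (Theorem 5).

Later work on interior methods has widened the scope of the second-order theory and supplied rates. Haeser, Liu and Ye (2019) and O'Neill and Wright (2019) bound the number of iterations for linear constraints and bounds. He and Lu (2022) and Dvurechensky and Staudigl (2024) treat convex constraints, and Hinder and Ye (2018) non-convex ones. Obara, Okuno and Takeda (2025) extend the algorithm of Conn et al. to manifolds. Andreani, Haeser, Ramos and Silva (2017) study the constraint qualifications under which asymptotic second-order conditions pass to the limit. All these results stop at second order. By contrast, Cartis, Gould and Toint (2019, 2020) reach third and higher orders under constraints, but they count evaluations only and rely on global minimization of polynomial models.

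The closest work is that of Anandkumar and Ge (2016). For unconstrained problems, they find third-order points by a randomized polynomial method that uses third derivatives, and they show that fourth order is NP-hard. The idea of weighing the cubic term against the curvature at every threshold is theirs. Squared slacks and repeated constraint corrections are classical, and polling along Hessian eigenvectors appears in Gratton, Royer and Vicente (2016). To our knowledge, no method of polynomial cost was known to go beyond second order under inequality constraints.

## 2. Notation and assumptions

### 2.1. Basic notation and assumptions on the problem

We eliminate the equations $Ax=b$ by means of an orthonormal basis of the nullspace of $A$. From now on, $n\ge 1$ is the number of remaining variables and $\mathcal F=\{x\mid c(x)\ge0\}$.

We write $J(x)$ for the Jacobian of $c$, $e$ for the vector of ones, and $\circ$ for the componentwise product. The diagonal matrices formed from $c(x)$ and $z$ are $C(x)$ and $Z$. A subscript $\mathcal A$ selects the rows indexed by $\mathcal A$. The Lagrangian and the barrier function are

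$$\psi(x,z)=f(x)-\langle z,c(x)\rangle,\qquad \phi(x,\mu)=f(x)-\mu\sum_{i=1}^p\log c_i(x).$$

We assume throughout that

**AS.2** $c$ is continuous on $\mathbb R^n$, and $f$ and $c$ are $C^2$ on an open set containing $\mathcal F$;

**AS.3** for each $\mu>0$, $\phi(\cdot,\mu)$ is bounded below on the strictly feasible set.

Barrier parameters lie in $(0,\frac13]$. With each such $\mu$ we associate

$$\xi=p\mu\log(1/\mu)\ge p\mu,\qquad \ell=\lceil\log_2(1/\mu)\rceil,\qquad \mathcal D=\{1,\tfrac12,\dots,2^{-\ell}\}.$$

We also set $R=60n^{3/2}$. The letter $\kappa$ denotes a sufficiently large absolute constant.

### 2.2. Norms and patterns

Unmarked norms are Euclidean, or the induced norms of linear and multilinear maps. Let $H$ be a symmetric matrix of order $\nu\le n$, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$. Let $H_+$ be obtained by replacing each $\lambda_j$ by $\lambda_j^+=\max(\lambda_j,0)$. For a radius $\delta>0$ and a level $E>0$, define the *pattern*

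$$\mathcal P(H,\delta,E)=\Big\{\sum_j a_jh_j\ \Big|\ a\in\mathbb Z^\nu,\ \|a\|_1\le3\Big\},\qquad h_j=\Big(\frac1{\delta^2}+\frac{\lambda_j^+}{E}\Big)^{-1/2}v_j .$$

It is symmetric about the origin and has at most $(2n+1)^3$ elements. Since $\|h_j\|\le\delta$ and $\langle h_j,H_+h_j\rangle\le E$, each element $u$ satisfies $\|u\|\le3\delta$ and $\langle u,Hu\rangle\le9E$. For an arbitrary vector $u=\sum_ja_jh_j$ with real coefficients,

$$\|a\|^2=\|u\|^2/\delta^2+\langle u,H_+u\rangle/E. \tag{3}$$

## 3. The algorithm

### 3.1. The inner iteration

The inner iteration is Algorithm 3.1 of Conn et al. (2000). It is a trust-region method for $\phi(\cdot,\mu)$ with model Hessian $G+J^TC^{-1}ZJ$, where $G$ approximates $\nabla_{xx}\psi(x,z)$. Its stopping tests are $(c(x),z)>0$ and

$$\|CZ-\mu I\|\le\epsilon^{\rm C}(\mu),\quad \|\nabla_x\psi\|_{M^{-1}}\le\epsilon^{\rm D}(\mu),\quad G+J^TC^{-1}ZJ\succeq-\epsilon^{\rm E}(\mu)M, \tag{4}$$

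where $M$ is the matrix defining the trust region. By construction, its iterates are strictly feasible and $\phi(\cdot,\mu)$ never increases.

We allow a cap $j_{\max}\le\infty$ on the length of each run, and assume that

**AS.4** either $j_{\max}$ is finite, or every run meets (4) after finitely many iterations.

The second alternative is the conclusion of Theorem 4 of Conn et al. We use no other property of the inner iteration.

### 3.2. The probes

A probe at a strictly feasible point $x$ generates finitely many trial points. It *succeeds* if one of them satisfies

$$c(y)>0\quad\text{and}\quad\phi(y,\mu)\le\phi(x,\mu)-\mu, \tag{5}$$

and it *fails* otherwise.

The first probe follows the surface on which $c$ equals a vector of squared slacks. Let $s=\sqrt{c(x)}$. For $d=(d_x,d_s)\in\mathbb R^{n+p}$, define

$$\Theta(d)=c(x+d_x)-(s+d_s)\circ(s+d_s),\qquad Y=\Theta'(0),\qquad r(d)=\Theta(d)-Yd.$$

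Then $Y=\big(J(x)\ \ {-2}\,{\rm diag}(s)\big)$, and $YY^T=J(x)J(x)^T+4C(x)$ is positive definite.

> **Algorithm 3.1: Curved probe**
>
> **Step 1: Curvature.** Let $P=Y^T(YY^T)^{-1}$, and let the columns of $T$ be an orthonormal basis of the nullspace of $Y$. Set
> $$\bar z=(YY^T)^{-1}J(x)\nabla f(x),\qquad H=T^T\begin{pmatrix}\nabla_{xx}\psi(x,\bar z)&0\\0&2\bar Z\end{pmatrix}T.$$
>
> **Step 2: Trial points.** For all $\delta,E\in\mathcal D$ and $u\in\mathcal P(H,\delta,E)$, compute
> $$d^0=0,\qquad d^{i+1}=Tu+P\big(\mu e-r(d^i)\big)\quad(0\le i<\ell),$$
> and test $y=x+d^\ell_x$ in (5).

This surface may be singular where the active gradients are dependent. For affine constraints, a second probe deals with such points.

> **Algorithm 3.2: Polyhedral probe**
>
> Sort the values $c_i(x)$. For each of the $p+1$ index sets $\mathcal A$ formed by the $0,1,\dots,p$ smallest values, proceed as follows.
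>
> **Step 1: Curvature.** Let $x_{\mathcal A}$ be the projection of $x$ onto $\{c_{\mathcal A}=0\}$. Skip $\mathcal A$ if this set is empty or $x_{\mathcal A}\notin\mathcal F$. Let $T$ be an orthonormal basis of the nullspace of $J_{\mathcal A}$, and set $H=T^T\nabla^2f(x_{\mathcal A})T$.
>
> **Step 2: Trial points.** For all $\delta,E\in\mathcal D$ and $u\in\mathcal P(H,\delta,E)$, let $v$ minimize the linear function
> $$\beta(u,v)=\langle\nabla f(x_{\mathcal A})+\nabla^2f(x_{\mathcal A})Tu,\ v\rangle$$
> over $\mathcal V_\delta=\{v\mid J_{\mathcal A}v\ge0,\ \|v\|_1\le\delta^2\}$. Test $y=(1-\mu)(x_{\mathcal A}+Tu+v)+\mu x$ in (5).

Neither probe needs third derivatives or any problem constant.

### 3.3. The outer iteration

> **Algorithm 3.3: Outer iteration**
>
> **Step 0: Initialization.** Choose $z_0>0$ and a sequence $\frac13\ge\mu_0\ge\mu_1\ge\cdots$ of positive numbers tending to zero. Set $(x,z)=(x_0,z_0)$ and $k=0$.
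>
> **Step 1: Inner minimization.** Update $(x,z)$ by the inner iteration with $\mu=\mu_k$, until (4) holds or $j_{\max}$ iterations have been made.
>
> **Step 2: Probing.** Apply Algorithm 3.1 at $x$ with $\mu=\mu_k$, and also Algorithm 3.2 if $c$ is affine. If a trial point $y$ satisfies (5), set $x=y$ and $z=\mu_kC(y)^{-1}e$, and return to Step 1.
>
> **Step 3: Update.** Set $(x_{k+1},z_{k+1})=(x,z)$, increase $k$ by one and return to Step 1.

Each successful probe lowers $\phi(\cdot,\mu_k)$ by at least $\mu_k$, so AS.3 and AS.4 imply that each outer iteration is finite.

If $j_{\max}=\infty$, every outer iterate passes the tests (4). The proof of Theorem 6 of Conn et al. rests on these tests and not on how the iterate was reached. Its conclusions therefore remain in force under its hypotheses. The results below place no restriction on the tolerances in (4).

## 4. Convergence theory

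### 4.1. Further assumptions

The following conditions refer to a single point $x\in\mathcal F$, and to constants $L\ge1$ and $\sigma\in(0,1]$.

**AS.5** $f$ and $c$ are $C^4$ on a neighbourhood of the closed ball with centre $x$ and radius $1/L$. On this ball, their derivatives of orders one to four have norm at most $L$.

**AS.6** $J(x)J(x)^T+4C(x)\succeq\sigma^2I$.

**AS.7** $c$ is affine. If $\mathcal A$ is the active set at $x$, then $c_i(x)\ge\sigma$ for $i\notin\mathcal A$, and the nonzero singular values of $J_{\mathcal A}$ are at least $\sigma$.

The quadratic form in AS.6 is $\|J^Tz\|^2+4\sum_ic_iz_i^2$. Hence AS.6 holds for some $\sigma$ exactly when LICQ holds at $x$. If $c$ is affine, AS.7 holds at each feasible point for some $\sigma$. We write

$$\Lambda=(L+2)/\sigma\ge3 .$$

### 4.2. Sampling a cubic

We first show that a cubic polynomial which is not very negative on the patterns cannot be very negative on a smaller ball. The affine function $\beta$ is needed only for the polyhedral probe.

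**Lemma 1.** *Let $m(u)=\langle g,u\rangle+\frac12\langle u,Hu\rangle+\tau[u,u,u]$ on $\mathbb R^\nu$, $\nu\le n$, where $\tau$ is a symmetric trilinear form. Let $\beta$ be an affine function, let $\delta>0$ satisfy $\|H\|\delta^2\le1$, and let $\eta\in[\mu,1]$. Suppose that*

$$m\ge-\eta\quad\text{and}\quad m+\beta\ge-\eta\quad\text{on }\mathcal P(H,\delta,E)\text{ for all }E\in\mathcal D.$$

*Then $m(u)+\beta(u)/R^2\ge-20n\eta$ whenever $\|u\|\le\delta/R$.*

*Proof.* Take $E\in\mathcal D$ with $E\ge\eta$, and let $m_{\rm o}$ be the odd part of $m$. The inequalities $m(\pm u)\ge-\eta$ give $|m_{\rm o}(u)|\le\eta+\frac12\langle u,Hu\rangle$ on the pattern. Thus $|m_{\rm o}|\le6E$ there, and $|m_{\rm o}(h_j)|\le\frac32E$. The identity

$$48\,\tau[h_i,h_j,h_k]=\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\ m_{\rm o}(\varepsilon_1h_i+\varepsilon_2h_j+\varepsilon_3h_k)$$

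involves only pattern points, even when indices repeat. Using also $m(0)=0$ and $m(\pm h_j)\le2E$, we obtain

$$|\tau[h_i,h_j,h_k]|\le E,\qquad|\langle g,h_j\rangle|\le3E,\qquad\beta(\pm h_j)\ge-3E,\qquad\beta(0)\ge-\eta. \tag{6}$$

Now fix $u$ with $\|u\|\le\delta/R$, and put $q=\langle u,H_+u\rangle\le R^{-2}$. We apply (6) at two different levels.

First let $E$ be the smallest element of $\mathcal D$ not below $\max(\eta,R^2q)$, so that $E\le2(\eta+R^2q)$. Write $u=\sum a_jh_j$. By (3), $\|a\|_1\le\sqrt{2n}/R\le1$. Hence $u$ is a convex combination of $0$ and the $\pm h_j$, and (6) gives

$$\tau[u,u,u]+\frac{\beta(u)}{R^2}\ge-E\|a\|_1^3-\frac{\eta+3E\|a\|_1}{R^2}\ge-\frac{\eta}{R^2}-\frac{15n^{3/2}(\eta+R^2q)}{R^3}=-\frac q4-\frac{5\eta}{4R^2}.$$

Next choose $E\in\mathcal D\cap[\eta,2\eta]$, and expand $u$ in the corresponding $h_j$. Then (3) and (6) give

$$|\langle g,u\rangle|\le3\sqrt n\,\big(E/R+\sqrt{Eq}\,\big)\le\frac\eta{10}+18n\eta+\frac q4 .$$

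Finally, if $\lambda_j<0$, then $h_j=\delta v_j$ and $\lambda_j\delta^2=m(h_j)+m(-h_j)\ge-2\eta$. Therefore

$$\tfrac12\langle u,Hu\rangle\ge\frac q2-\frac{\eta}{R^2}.$$

The terms in $q$ cancel when the three estimates are combined, and the result follows. □

### 4.3. Consequences of a failed probe

The next lemma relates the trial points of Algorithm 3.1, and all nearby feasible points, to a single cubic.

**Lemma 2.** *Suppose that AS.5 and AS.6 hold at the strictly feasible point $x$, and that $\xi\le1/(24\Lambda^2)$. There is a function $F$ on the ball $\|u\|\le1/(8\Lambda)$ of $\mathbb R^n$, with $F(0)=0$, which has the following properties.*

*(a) $\nabla^2F(0)$ is the matrix $H$ of Algorithm 3.1, and $\|H\|\le12\Lambda^2$. The cubic Taylor polynomial $m$ of $F$ at $0$ satisfies $|F(u)-m(u)|\le162\Lambda^4\|u\|^4$.*

*(b) If $y\in\mathcal F$ and $D(x,y)\le1/(8\Lambda)$, then $f(y)-f(x)=F(u)$ for some $u$ with $\|u\|\le D(x,y)$.*

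*(c) If $\|u\|\le1/(8\Lambda)$, the trial point $y$ built from $u$ is strictly feasible, and $\phi(y,\mu)-\phi(x,\mu)\le F(u)+(3\Lambda+1)\xi$.*

*Proof.* Let $\mathcal B$ be the ball $\|d\|\le1/(2\Lambda)$. We have $r(0)=0$ and $r'(0)=0$, and the derivatives of $r$ of orders two to four are bounded by $L+2$ on $\mathcal B$. Thus $\|r'\|\le\sigma/2$ on $\mathcal B$. Moreover $\|P\|\le1/\sigma$.

For $\|w\|\le1/(4\Lambda)$, the map $d\mapsto w-Pr(d)$ is therefore a contraction of $\mathcal B$ with factor $\frac12$. Its fixed point $\chi(w)$ is 2-Lipschitz in $w$, and $\chi(0)=0$. By the inverse function theorem, $\chi$ is $C^4$ for $\|w\|<1/(4\Lambda)$. Define

$$F(u)=f\big(x+\chi_x(Tu)\big)-f(x).$$

(a) For a unit vector $u$, let $d(t)=\chi(tTu)$. We differentiate $d+Pr(d)=tTu$ four times. The inverse of $I+Pr'$ has norm at most 2, and the higher derivatives of $Pr$ have norm at most $\Lambda$. This gives

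$$\|d'\|\le2,\qquad\|d''\|\le8\Lambda,\qquad\|d'''\|\le2\Lambda(8+48\Lambda)\le112\Lambda^2,$$
$$\|d''''\|\le2\Lambda(16+192\Lambda+192\Lambda^2+896\Lambda^2)\le2592\Lambda^3.$$

Since $L\le\Lambda$, the second and fourth derivatives of $t\mapsto F(tu)$ are bounded by $12\Lambda^2$ and $3888\Lambda^4$. This proves both estimates.

At $t=0$ we have $d'=Tu$ and $d''=-Pr''(0)[d',d']$. As $P^T(\nabla f(x),0)=\bar z$,

$$\langle u,\nabla^2F(0)u\rangle=\langle d'_x,\nabla_{xx}\psi(x,\bar z)d'_x\rangle+2\langle d'_s,\bar Zd'_s\rangle=\langle u,Hu\rangle .$$

(b) The vector $d=(y-x,\sqrt{c(y)}-s)$ has norm $D(x,y)$ and satisfies $\Theta(d)=0$. With $u=T^Td$, we have $d=Tu+PYd=Tu-Pr(d)$. Hence $d=\chi(Tu)$.

(c) Let $w=Tu+\mu Pe$. Since $\|\mu Pe\|\le\mu\sqrt p/\sigma\le\Lambda\xi$, we have $\|w\|\le1/(4\Lambda)\le\frac1{12}$. The $d^i$ are the iterates of the contraction, and $2^{-\ell}\le\mu$. Thus

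$$\|d^\ell-\chi(Tu)\|\le\|d^\ell-\chi(w)\|+2\|\mu Pe\|\le\mu+2\mu\sqrt p/\sigma,$$

and so $f(y)-f(x)\le F(u)+3\Lambda\xi$.

Because $YT=0$ and $YP=I$, we also have $\Theta(d^\ell)-\mu e=r(d^\ell)-r(d^{\ell-1})$. This vector has norm at most $2^{-\ell}\|w\|\le\mu/2$. Hence $c_i(y)\ge(s_i+[d^\ell_s]_i)^2+\mu/2>0$. As $\|d^\ell\|\le\frac16$ and $\mu\le\frac13$,

$$c_i(x)=s_i^2\le2c_i(y)+\tfrac1{18}\le\Big(2+\frac1{9\mu}\Big)c_i(y)\le\frac{c_i(y)}{\mu}.$$

The barrier term therefore increases by at most $\xi$. □

We can now turn the failure of the curved probe into a lower bound on the objective.

**Theorem 1.** *Suppose that Algorithm 3.1 fails at $x$, and that AS.5 and AS.6 hold there. Then, for all $y\in\mathcal F$ with $\|y-x\|\le1/L$,*

$$f(y)\ge f(x)-\kappa n^7\Lambda^4\big(\xi+D(x,y)^4\big). \tag{7}$$

*Proof.* Write $D=D(x,y)$. By AS.5, $f(y)\ge f(x)-1$. For $\kappa$ large enough, (7) is thus immediate unless

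$$\xi\le1/(24\Lambda^2)\quad\text{and}\quad D\le1/(48R\Lambda),$$

which we now assume. Let $\delta$ be the smallest element of $\mathcal D$ not below $RD$. Then $\delta\le\max(2RD,\mu)\le1/(24\Lambda)$.

Every $u\in\mathcal P(H,\delta,E)$, $E\in\mathcal D$, has norm at most $1/(8\Lambda)$, and its trial point was rejected. Lemma 2(c) gives $F(u)\ge-4\Lambda\xi$. Lemma 2(a) then gives $m(u)\ge-\eta$, where

$$\eta=4\Lambda\xi+162\Lambda^4(3\delta)^4\in[\mu,1].$$

Since $\|H\|\delta^2\le1$, Lemma 1 applies with $\beta=0$. Using it at the vector $u$ of Lemma 2(b), we obtain

$$f(y)-f(x)\ge-20n\eta-162\Lambda^4D^4 .$$

Finally, $\delta^4\le16R^4D^4+\xi$ and $R^4=60^4n^6$, which gives (7). □

For affine constraints, a similar bound holds around any feasible point close to $x$, however degenerate.

**Theorem 2.** *Suppose that Algorithm 3.2 fails at $x$, and that AS.5 and AS.7 hold at $\bar x\in\mathcal F$. Then, for all $y\in\mathcal F$ with $\|y-\bar x\|\le1/L$,*

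$$f(y)\ge f(\bar x)-\kappa n^8\Lambda^6\big(\xi+\|x-\bar x\|+D(\bar x,y)^4\big). \tag{8}$$

*Proof.* Put $\rho=\|x-\bar x\|$, $D=D(\bar x,y)$ and $R_1=Rn^{1/4}\sigma^{-1/2}$. Note that $R_1^4\le60^4n^7\Lambda^2$. As in the previous proof, we may assume that

$$\xi\le1/(24\Lambda^2)\quad\text{and}\quad\max(\rho,D)\le1/(96R_1\Lambda).$$

Let $\delta$ be the smallest element of $\mathcal D$ not below $R_1(D+\rho)$. Then $\delta\le\max(2R_1(D+\rho),\mu)\le1/(24\Lambda)$.

Let $\mathcal A$ be the active set at $\bar x$. Within distance $1/(2\Lambda)$ of $\bar x$, we have $c_i<\sigma/2$ for $i\in\mathcal A$ and $c_i>\sigma/2$ otherwise. Hence $\mathcal A$ is one of the sets examined. The point $x_{\mathcal A}$ is within $\rho$ of both $x$ and $\bar x$. It follows that $x_{\mathcal A}+Tu+v$ is feasible whenever $\|u\|\le3\delta$ and $v\in\mathcal V_\delta$.

Let $m$ be the cubic Taylor polynomial of $u\mapsto f(x_{\mathcal A}+Tu)-f(x_{\mathcal A})$. For such $u$ and $v$, expanding first in $v$ and then in $u$ gives

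$$|f(x_{\mathcal A}+Tu+v)-f(x_{\mathcal A})-m(u)-\beta(u,v)|\le L\Big(\frac{\|v\|^2}2+\frac{\|u\|^2\|v\|}2+\frac{\|u\|^4}{24}\Big)\le9L\delta^4. \tag{9}$$

A trial point $\hat y$ with this $\mathcal A$ and $\delta$ satisfies $c(\hat y)\ge\mu c(x)$, and lies within $\mu$ of the point $x_{\mathcal A}+Tu+v$ from which it was built. Its rejection implies that

$$f(x_{\mathcal A}+Tu+v)-f(x_{\mathcal A})\ge-\mu-\xi-L\mu-L\rho\ge-\Lambda(\xi+\rho).$$

The probe chooses $v$ to minimize $\beta(u,\cdot)$. So, for every pattern point $u$ and *every* $v\in\mathcal V_\delta$, including $v=0$,

$$m(u)+\beta(u,v)\ge-\eta,\qquad\eta=\Lambda(\xi+\rho)+9L\delta^4\in[\mu,1].$$

Now write $y-x_{\mathcal A}=Tu+w$, with $w$ orthogonal to the nullspace of $J_{\mathcal A}$. Then $\|u\|\le D+\rho\le\delta/R$ and $J_{\mathcal A}w=c_{\mathcal A}(y)\ge0$. Since $\|c_{\mathcal A}(y)\|_1\le D^2$, we have $\|w\|_1\le\sqrt nD^2/\sigma\le\delta^2/R^2$. Thus $R^2w\in\mathcal V_\delta$.

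As $\|H\|\delta^2\le1$, Lemma 1 applies to the affine function $\beta(\cdot,R^2w)$, and gives $m(u)+\beta(u,w)\ge-20n\eta$. By (9),

$$f(y)\ge f(\bar x)-L\rho-20n\eta-9L\delta^4 .$$

The bound $\delta^4\le128R_1^4(D^4+\rho)+\xi$ completes the proof. □

### 4.4. Convergence of the outer iteration

We come to the main result.

**Theorem 3.** *Suppose that AS.1–AS.4 hold, and let $x_*$ be a limit point of the sequence $\{x_k\}$ generated by Algorithm 3.3. Suppose that $f$ and $c$ are $C^4$ near $x_*$, and that either LICQ holds at $x_*$ or $c$ is affine. Then there is a constant $K$ such that*

$$f(y)\ge f(x_*)-K\,D(x_*,y)^4\qquad\text{for all }y\in\mathcal F\text{ near }x_*. \tag{10}$$

*Proof.* The probes fail at $x_{k+1}$ with parameter $\mu_k$, and the corresponding $\xi$ tends to zero.

Under LICQ, AS.5 and AS.6 hold with common constants at all feasible points near $x_*$. Fix $y\in\mathcal F$ with $\|y-x_*\|<1/L$, and pass to the limit in (7) along a subsequence converging to $x_*$. This gives (10) with $K=\kappa n^7\Lambda^4$.

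If $c$ is affine, pass to the limit in (8) with $\bar x=x_*$. This gives (10) with $K=\kappa n^8\Lambda^6$. □

We next express (10) in terms of derivatives. Let $\mathcal A$ be the active set at $x_*$, and evaluate all derivatives at $x_*$. The tangent subspace and the critical cone are

$$\mathcal U=\{s\mid J_{\mathcal A}s=0\},\qquad\mathcal K=\{w\mid J_{\mathcal A}w\ge0,\ \langle\nabla f,w\rangle=0\}.$$

For $s\in\mathcal U$, let $w_s$ be the least-norm solution of $J_{\mathcal A}w_s=-\frac12\nabla^2c_{\mathcal A}[s,s]$. It is zero when $c$ is affine.

**Corollary 1.** *Under the hypotheses of Theorem 3, there is $z_*\ge0$ with $\nabla_x\psi(x_*,z_*)=0$ and $C(x_*)z_*=0$. The matrix $H_*=\nabla_{xx}\psi(x_*,z_*)$ is positive semidefinite on $\mathcal U$. Furthermore, every $s\in\mathcal U$ with $\langle s,H_*s\rangle=0$ satisfies*

$$\nabla_x^3\psi(x_*,z_*)[s,s,s]+6\langle H_*s,w_s\rangle=0 \tag{11}$$

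*and*

$$\langle H_*s,w\rangle=0\quad\text{for all }w\in\mathcal K. \tag{12}$$

*If $\mathcal K=\mathcal U$, as happens under strict complementarity, then $f(y)\ge f(x_*)-K'\|y-x_*\|^4$ for some $K'$ and all $y\in\mathcal F$ near $x_*$.*

*Proof.* Let $s\in\mathcal U$ and $J_{\mathcal A}w\ge0$. There is an arc

$$y(t)=x_*+ts+t^2(w+w_s)+O(t^3)\quad\text{with}\quad c_{\mathcal A}(y(t))=t^2J_{\mathcal A}w.$$

Under LICQ this follows from the implicit function theorem. For affine $c$, take $y(t)=x_*+ts+t^2w$. The arc is feasible for small $t$ of either sign, and $D(x_*,y(t))=O(|t|)$. Hence $f(y(t))\ge f(x_*)-O(t^4)$.

With $s=0$, this gives $\langle\nabla f,w\rangle\ge0$ whenever $J_{\mathcal A}w\ge0$, and Farkas' lemma provides $z_*$. Expanding $f=\psi(\cdot,z_*)+\langle z_*,c\rangle$ along the arc, we obtain

$$f(y(t))-f(x_*)=t^2\Big(\tfrac12\langle s,H_*s\rangle+\langle\nabla f,w\rangle\Big)+t^3\Big(\langle H_*s,w+w_s\rangle+\tfrac16\nabla_x^3\psi[s,s,s]\Big)+O(t^4).$$

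The coefficient of $t^2$ must be non-negative. When it vanishes, so must that of $t^3$. The choice $w=0$ gives the semidefiniteness and (11), and the choice $w\in\mathcal K$ then gives (12).

For the last statement we may take the active constraints to be affine, since under LICQ a local diffeomorphism makes them coordinates. Write $y=x_*+s+w$ with $s\in\mathcal U$ and $w\perp\mathcal U$. If $\mathcal K=\mathcal U$, then $\langle\nabla f(x_*),\cdot\rangle$ is positive on the unit vectors of the closed cone $\{w\perp\mathcal U\mid J_{\mathcal A}w\ge0\}$. By continuity, $f(y)\ge f(x_*+s)$ for feasible $y$ near $x_*$. It remains to apply (10) to $x_*+s$, for which $D(x_*,x_*+s)=O(\|s\|)$. □

### 4.5. The amount of work

We count evaluations, exact real operations, eigendecompositions, trust-region subproblems and linear programs. Algorithm 3.1 evaluates derivatives at one point and needs one eigendecomposition. It generates at most $(\ell+1)^2(2n+1)^3$ trial points, each costing at most $\ell+1$ evaluations of $c$ and one of $f$. Algorithm 3.2 has at most $p+1$ times as many trial points, each requiring one linear program.

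**Theorem 4.** *Suppose that AS.1–AS.4 hold, and that $f\ge f_{\rm low}$ and $c_i\le c_{\max}$ on $\mathcal F$. Let*

$$\Gamma=f(x_0)-f_{\rm low}+\mu_0\sum_i\log\big(c_{\max}/c_i(x_0)\big).$$

*Then Steps 1 and 2 of Algorithm 3.3 are each executed at most $k+1+\Gamma/\mu_k$ times before $x_{k+1}$ is defined.*

*Suppose in addition that AS.5 and AS.6 hold at all feasible points with the same $L$ and $\sigma$, and that $\mu_k=\mu_0\gamma^k$ for fixed $\mu_0$ and $\gamma\in(0,1)$. Let $K=\kappa n^7\Lambda^4$ and $\epsilon\in(0,1]$. Then an outer iterate $x$ satisfying*

$$f(y)\ge f(x)-\epsilon-K\,D(x,y)^4\quad\text{for all }y\in\mathcal F\text{ with }\|y-x\|\le1/L \tag{13}$$

*is found after $O\big((1+\Gamma)(pK/\epsilon)\log(pK/\epsilon)\big)$ such executions. For fixed finite $j_{\max}$, the total work is polynomial in $n$, $p$, $\Lambda$, $\Gamma$ and $1/\epsilon$.*

*Proof.* The function $V_j=f+\mu_j\sum_i\log(c_{\max}/c_i)$ differs from $\phi(\cdot,\mu_j)$ by a constant, and $V_j\ge V_{j+1}\ge f_{\rm low}$. The decreases of the barrier functions in outer iterations $0,\dots,k$ therefore sum to at most $\Gamma$. Each successful probe contributes at least $\mu_k$, and each outer iteration contains exactly one unsuccessful execution of Step 2. This proves the first claim.

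By Theorem 1, $x_{k+1}$ satisfies (13) once $\mu_k\log(1/\mu_k)\le1/X$, where $X=pK/\epsilon$. This is the case when $\mu_k\le1/(2X\log X)$. The remaining claims follow from the operation counts above. □

## 5. Sharpness of the results

### 5.1. Two examples

No choice of tolerances in (4) can replace the probes. In both examples below, strict local minimizers of $\phi(\cdot,\mu)$ converge to the origin, where LICQ holds. With $z=\mu C^{-1}e$ and exact Hessians, they satisfy (4) with all tolerances equal to zero.

First let $f(x)=x^3$ and $c(x)=1+x$. The positive root of $3x^2(1+x)=\mu$ is a strict local minimizer of $\phi(\cdot,\mu)$. It tends to zero, where (11) fails.

Next let $c(x)=(x_2,x_3,x_4)$ and

$$f(x)=x_4(x_1+2x_2+2x_3)+\tfrac1{12}(x_1^4+x_2^4+x_3^4)+x_4^2 .$$

Substitute $x_i=\mu^{1/4}y_i$ for $i\le3$, and $x_4=\mu^{3/4}y_4$. Up to a constant, $\phi/\mu$ becomes

$$y_4(y_1+2y_2+2y_3)+\tfrac1{12}(y_1^4+y_2^4+y_3^4)-\log(y_2y_3y_4)+\mu^{1/2}y_4^2 .$$

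For $\mu=0$, this function is stationary at $(-1,1,1,\frac13)$. Its Hessian there has leading block ${\rm diag}(1,2,2)$ and Schur complement $9-5>0$, so the minimizer persists for small $\mu>0$. At the origin, (12) fails with $s=(1,0,0,0)$ and $w=(0,0,0,1)$.

In both examples, (2) fails for every $q>3$. This is seen along $x=-t$ and $x=(-t,0,0,t^2)$ respectively.

### 5.2. Limits on polynomial methods

We finally show that (13) cannot be strengthened in three natural ways. The reduction is of the type used by Murty and Kabadi (1987), Nouiehed, Lee and Razaviyayn (2018) and Ahmadi and Zhang (2022). We use the theorem of Motzkin and Straus (1965): for a graph with adjacency matrix $W$ and stability number $\alpha$, the minimum of $\langle v,(I+W)v\rangle$ over $\{v\ge0\mid\langle e,v\rangle=1\}$ is $1/\alpha$.

**Theorem 5.** *Fix $a\in(0,1]$ and a polynomial $K=K(n)\ge1$. Consider the task of computing a feasible $x$ such that*

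$$f(y)\ge f(x)-\epsilon-K\,\omega(x,y)\quad\text{for all }y\in\mathcal F\text{ with }\|y-x\|\le1/K. \tag{14}$$

*Unless P = NP, no algorithm does this in time polynomial in the input length and $1/\epsilon$ in any of the following cases, even for integer coefficients of magnitude $O(n)$.*

*(i) $f$ is a quartic form, $c(x)=1-\|x\|^2$, and $\omega=\|y-x\|^{4+a}+\|\sqrt{c(y)}-\sqrt{c(x)}\|^4$.*

*(ii) $f$ is a quadratic form, $c(x)=(x,1-\langle e,x\rangle)$, and $\omega=\|y-x\|^4+\|\sqrt{c(y)}-\sqrt{c(x)}\|^{4+a}$.*

*(iii) $f$ is linear, $c$ is quadratic, $\mathcal F$ is compact and satisfies the Mangasarian–Fromovitz condition everywhere, and $\omega=D^4$.*

In cases (i) and (ii), AS.5 and AS.6 hold on $\mathcal F$ with $\Lambda$ polynomial in $n$, so these problems are covered by Theorem 4.

*Proof.* Given a graph with $N$ vertices and an integer $\alpha_0\in[2,N]$, it is NP-complete to decide whether $\alpha\ge\alpha_0$. Let

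$$Q=(2\alpha_0-1)(I+W)-2ee^T,$$

whose entries have magnitude at most $2N$. The minimum of $\langle v,Qv\rangle$ over the unit simplex is at most $-1/N$ if $\alpha\ge\alpha_0$, and at least $1/N$ otherwise.

In case (i), take $f=\langle x\circ x,Q(x\circ x)\rangle$. In case (ii), take $f=\langle x,Qx\rangle$. In case (iii), take $x=(u,t)$, $f=t$, and the constraints

$$t-\langle u,Qu\rangle\ge0,\qquad t+u_iu_j\ge0\ \ (i<j),\qquad1-\|x\|^2\ge0 .$$

If the last constraint is inactive, $(0,1)$ is a Mangasarian–Fromovitz direction. Otherwise $(-u,-2t+\zeta)$ is one, for small $\zeta>0$.

Below, $\Pi$ stands for various polynomials in $N$ that do not depend on the graph, and $\theta=1/(8N^4)$. We shall use the bound $\|\sqrt{c(y)}-\sqrt{c(x)}\|^2\le\|c(y)-c(x)\|_1\le\Pi\|y-x\|$ on $\mathcal F$.

*Suppose first that $\alpha\ge\alpha_0$.* Let $v$ be a minimizer over the simplex. In the three cases, consider respectively

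$$y=h\sqrt v,\qquad y=h^2v,\qquad y=\big(h(v+\theta e),-\theta^2h^2\big).$$

These points are feasible for $0<h\le1/\Pi$. For the third, this follows from $\langle v+\theta e,Q(v+\theta e)\rangle\le-1/(4N)$.

In the first two cases, $f(y)\le-h^4/N$ and $\omega(0,y)\le\Pi h^{4+a}$. In the third, $f(y)=-\theta^2h^2$ and $\omega(0,y)\le\Pi h^4$. A suitable $h=1/\Pi$ thus gives $\|y\|\le1/(2K)$ and $f(y)+K\omega(0,y)\le-1/\Pi$.

On $\mathcal F$, the quantity $f(x)-K\omega(x,y)$ differs from its value at $x=0$ by at most $\Pi\|x\|^{1/2}$. Hence there is $r_0=1/\Pi$ such that, for $\epsilon\le r_0$, (14) forces $\|x\|>r_0$.

*Suppose next that $\alpha<\alpha_0$.* We claim that $f(x)\ge\|x\|^4/\Pi$ on $\mathcal F$. This is immediate in cases (i) and (ii). In case (iii), it suffices to show that

$$\max\Big(\langle u,Qu\rangle,\ \max_{i<j}(-u_iu_j)\Big)\ge\theta\|u\|_\infty^2 .$$

By homogeneity and a change of sign, assume that some $u_i=\|u\|_\infty=1$. If some $u_j\le-\theta$, we are done. Otherwise, splitting $u$ into its positive and negative parts gives $\langle u,Qu\rangle\ge1/N-4N^3\theta\ge\theta$. This proves the claim.

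Let $x$ satisfy (14), and put $h=\sqrt\epsilon\le1/(2K)$. Take $y=(1-h)x$ in cases (i) and (ii), and $y=((1-h)u,(1-h)^2t)$ in case (iii). Then $y\in\mathcal F$, $\|y-x\|\le2h$, $f(y)\le(1-h)f(x)$ and $\omega(x,y)\le\Pi h^2$. Inequality (14) gives $f(x)\le\Pi\sqrt\epsilon$, and so $\|x\|\le\Pi\epsilon^{1/8}$.

For a sufficiently small $\epsilon=1/\Pi$, the test $\|x\|>r_0$ therefore decides whether $\alpha\ge\alpha_0$. □

## 6. Conclusion

A probe of polynomial size raises the exponent in (2) from three to four at limit points of a primal-dual trust-region algorithm, provided that the data are locally $C^4$ and that LICQ holds or the constraints are affine. No larger exponent can be guaranteed in polynomial time unless P = NP.

Some questions remain open. The polynomial bound on the total work needs uniform LICQ and a finite cap on the inner iteration, and it is stated in exact arithmetic. Without the cap, we bound the number of probes but not the number of trust-region steps. Nonlinear constraints of constant but deficient rank are covered neither by Theorem 3 nor by Theorem 5. Finally, the powers of $n$ have not been optimized, and we have not tested the probes numerically.
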